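\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{\mathcal T}
\newcommand{\A}{\mathcal A}
\newcommand{\C}{\mathcal C}
\newcommand{\LL}{\mathcal L}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}

\begin{document}

\title{Reconstructing Phylogenetic Trees from Shapley Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Shapley value of a weighted tree divides its total length among its $n$
leaves. This vector is known not to determine the tree. We show that the
Shapley values of a few subsets of the leaves do. For any fixed tree, with high
probability, the values of the full leaf set and of $O(\log n)$ random subsets
yield the topology and all edge weights in polynomial time. The method tolerates
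errors of known size up to a constant times $\alpha_{\min}/(n^2\log n)$, where
$\alpha_{\min}$ is the smallest internal edge weight. No method can manage with
$o(\log n)$ subsets. A single family of subsets that distinguishes all trees at
once must be much larger: we prove that the smallest such family has
$\Theta(n/\log n)$ members. We also extend the Shapley value of trees to a
Lipschitz map on arbitrary distance matrices.
\end{abstract}

\maketitle

\section{Introduction}

The {\em Shapley value} \cite{Shap53} pays each player of a cooperative game
what she adds, on average, when the players arrive in random order. Haake,
Kashiwada and Su \cite{HKS08} applied it to the {\em tree game}, whose players
are the $n$ leaves of a weighted unrooted tree and in which a coalition is worth
the length of the subtree that it spans. When the tree is a phylogeny, this
length is the phylogenetic diversity of the coalition \cite{Fait92}, and the
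Shapley value measures how distinctive each species is.

The later literature has mostly treated this value as a conservation index (see,
e.g., \cite{FuJi15, FFW21}). But the authors of \cite{HKS08} name the
reconstruction of trees as one of their primary motives. They ask whether the
Shapley map extends to the space of pairwise distances, and whether it can be
used to reconstruct trees. The only answer that we know of is negative: Wicke
and Fischer \cite{WiFi19} proved that neither the Shapley value nor the split
counts determine the topology.

We give a positive answer. Every subset of the species plays a tree game of its
own, and so has its own Shapley value. We determine, up to constant factors, how
many of these vectors are needed to recover the tree. The answer depends on the
order of the quantifiers.

If the tree is fixed and the subsets may be random, the number is
$\Theta(\log n)$. The upper bound (Theorem~\ref{Thm:each}) holds with high
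probability for each tree, whatever its shape, degrees and positive weights. It
comes with a polynomial-time algorithm that tolerates inverse-polynomial errors
of known size. The lower bound (Theorem~\ref{Thm:lower}) holds for binary trees
if the subsets are chosen in advance, and for general trees even if they are
chosen adaptively.

If one family of subsets must distinguish all trees simultaneously, the number
is $\Theta(n/\log n)$ (Theorem~\ref{Thm:all}). The lower bound comes from coin
weighing. The upper bound is the hardest of our results, because the two trees
and their real edge weights may be chosen after the subsets. It establishes
uniqueness and does not supply a fast algorithm.

Other information about the tree game has been used for reconstruction before.
Pachter and Speyer \cite{PaSp04} recover a tree from the worths of all
coalitions of a given size $k$ when $n\ge 2k-1$. Evans and Lanoue \cite{EvLa15},
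for several classes of trees, and Lin \cite{Lin26}, in general, recover the
unlabelled tree from the law of the worths along a random order of the leaves.
Our data are only means of marginal contributions, but they are labelled. They
consist of $O(n\log n)$ numbers, each a linear function of the edge weights,
chosen without looking at the tree. For comparison, $\Omega(n^2)$ pairwise
distances must be read when degrees are unbounded, even adaptively \cite{KZZ03}.
Since a Shapley value summarizes many coalitions, this is a statement about
information, and we do not claim to improve on distance methods in practice.

We fix notation in the next section and then look at some small examples. The
three theorems follow in turn. We end by showing how Shapley values can be
computed from characters or from distances without knowing the tree.

\section{Tree Games and Shapley Profiles}

\subsection{Trees and splits}

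Let $N=\{1,\dots,n\}$ with $n\ge4$. A {\em tree} $\T$ is an unrooted tree with
leaf set $N$, no vertex of degree two, and positive edge weights. Its
{\em topology} is the underlying leaf-labelled tree. It is {\em binary} if all
internal vertices have degree three.

Each edge divides $N$ into two {\em sides} $A$ and $N\setminus A$, which form a
{\em split} of $\T$. We write $\alpha_A=\alpha_{N\setminus A}$ for the weight of
the edge, and put $\alpha_A=0$ if $A$ is not a side of a split of $\T$. A split,
or a side, is {\em nontrivial} if both sides have at least two leaves. We use
the following standard facts \cite{SeSt03}. A tree is determined by its weighted
splits. Any two splits of a tree are {\em compatible}: some side of one is
disjoint from some side of the other. Consequently, for leaves $a\neq b$, the
sides that contain $a$ but not $b$ form a chain under inclusion.

\subsection{The Shapley value of a coalition}

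For $S\subseteq N$, let $v_\T(S)$ be the weight of the subtree spanned by $S$.
Let $\varphi(S)\in\R^S$ be the Shapley value of the game $v_\T$ restricted to
the players in $S$. In a random order of $S$, leaf $i$ contributes a given edge
exactly when it is the first arrival on its side of that edge but not the first
arrival overall. Hence, as in \cite{HKS08},
\begin{equation}\label{E:sv}
\varphi_i(S)=\sum_{A\ni i}\alpha_A\Big(\frac1{|A\cap S|}-\frac1{|S|}\Big).
\end{equation}
In a difference of two values, only the edges on one path remain. For distinct
$a,b\in S$,
\begin{equation}\label{E:diff}
\varphi_a(S)-\varphi_b(S)=\sum_{A:\ a\in A,\ b\notin A}\alpha_A\,g(A,S),
\qquad g(A,S):=\frac1{|A\cap S|}-\frac1{|S\setminus A|}.
\end{equation}
Note that $g(N\setminus A,S)=-g(A,S)$.

\begin{lem}\label{L:exchange}
Let $a,b,x,y$ be distinct leaves, with $a\in A$ and $b\notin A$. Suppose that
$S$ contains $a,b,y$ but not $x$, and let $S'=S-y+x$. Then $g(A,S)-g(A,S')$ is
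zero if $x,y$ are on the same side of $A$. It is at least $2/n^2$ if $x\in A$
and $y\notin A$, and at most $-2/n^2$ if $y\in A$ and $x\notin A$.
\end{lem}

\begin{proof}
In the first case the two counts are unchanged. In the second, with
$c=|A\cap S|$ and $f=|S\setminus A|\geq2$, the difference is
$\frac1{c(c+1)}+\frac1{f(f-1)}$. The third case is symmetric.
\end{proof}

Once the internal edges are known, $\varphi(N)$ gives the leaf weights
$\alpha_i:=\alpha_{\{i\}}$. Let $\psi_i$ be what remains of $\varphi_i(N)$ after
the nontrivial terms of (\ref{E:sv}) are subtracted. Then
$\psi_i=\frac{n-2}{n-1}\alpha_i+\frac1{n(n-1)}\sum_k\alpha_k$ and
$\sum_k\psi_k=\sum_k\alpha_k$, so
\begin{equation}\label{E:leaf}
\alpha_i=\frac{n-1}{n-2}\Big(\psi_i-\frac1{n(n-1)}\sum_k\psi_k\Big).
\end{equation}

\begin{defn}
The {\em Shapley profile} of $\T$ on a family of coalitions is the list of the
vectors $\varphi(S)$, for $S$ in the family. The {\em random family of order
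$m$} consists of $N$ and $m$ independent, uniformly random subsets
$S_1,\dots,S_m$ of $N$. We write $J_{ab}=\{j: a,b\in S_j\}$.
\end{defn}

\section{Examples and Motivation: What a Coalition Can See}

The vector $\varphi(N)$ by itself rules out no topology at all. The null space
basis of \cite{HKS08} has one vector for each internal edge, with entry $1$ at
that edge and negative entries at the leaf edges. Subtracting multiples of these
vectors turns any tree into a star with the same Shapley value. Adding small
multiples of the vectors that belong to another topology then produces a tree
with that topology. Passing to a smaller coalition changes the picture.

\begin{ex}
Give weight $1$ to each edge of the four-leaf tree with split $12|34$. Then
$\varphi(N)=\frac54(1,1,1,1)$, as it is for the other two binary topologies. But
$\varphi(\{1,2,3\})=\frac16(7,7,10)$. The species that gains from the loss of
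species $4$ is its closest relative.
\end{ex}

\begin{ex}\label{Ex:cherry}
If $a$ and $b$ are adjacent to a common vertex, then (\ref{E:diff}) gives
$\varphi_a(S)-\varphi_b(S)=(\alpha_a-\alpha_b)\frac{|S|-2}{|S|-1}$, which
depends only on the size of $S$. If an internal edge lies between $a$ and $b$,
then exchanging a leaf near $b$ for a leaf near $a$ strictly decreases the
difference. Thus several coalitions together can test whether two leaves are
adjacent to a common vertex.
\end{ex}

The next lemma describes what a coalition cannot see. For $S=N$ it is a variant
of the construction in \cite[Theorem 5]{WiFi19}.

\begin{lem}\label{L:twins}
Let $A,A',B,B'$ be disjoint nonempty sets. Suppose that the weighted splits of
$\T$ and $\T'$ are the same, except that $\T$ has sides $A\cup B$ and
$A'\cup B'$ where $\T'$ has $A'\cup B$ and $A\cup B'$, all of weight $1$. If
$|A\cap S|=|A'\cap S|$ and $|B\cap S|=|B'\cap S|$, then $\varphi(S)$ is the same
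for both trees.
\end{lem}

\begin{proof}
All four sides meet $S$ in the same number of leaves. In both trees, a leaf of
$A\cup A'\cup B\cup B'$ lies in exactly one of the two sides, and any other leaf
lies in neither. Now apply (\ref{E:sv}).
\end{proof}

\section{Reconstruction from Random Coalitions}

Put $d=2\lfloor\log_2n\rfloor+2$ and $\kappa=(d+1)n^2$. Let $\alpha_{\min}$ be
the smallest internal edge weight of $\T$, taken to be infinite for a star.

\begin{thm}\label{Thm:each}
There is a polynomial-time algorithm with the following property. For every tree
$\T$, with probability at least $1-40n^4(15/16)^m$, the random family of order
$m$ satisfies both statements below.
\begin{enumerate}
\item[(a)] Suppose the algorithm is given a number
$0\le\eta<\alpha_{\min}/(8\kappa)$ and the profile of $\T$, with each entry
altered arbitrarily by at most $\eta$. Then it returns the topology of $\T$, and
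every edge weight to within $4n\kappa\eta$.
\item[(b)] If $\T$ is binary, then no other tree has the same profile.
\end{enumerate}
For $m=\lceil100\ln n\rceil$, the probability is at least $1-40/n^2$.
\end{thm}

Like neighbor joining \cite{SaNe87}, the algorithm merges groups of leaves. Like
the short quartet method \cite{ESSW99}, it represents each group by a leaf that
is only a few edges away. Every decision is made from the original data, so
errors do not accumulate. We need a quantitative form of Odlyzko's observation
\cite{Odly88} that a random vector avoids a subspace of small dimension.

\begin{lem}\label{L:avoid}
Let $a,b,x,y$ be distinct leaves, let $\gamma>0$, and let $u,h_1,\dots,h_r$,
with $r\le d$, be real functions of a coalition containing $a$ and $b$. Suppose
that replacing $y$ by $x$ never changes any $h_\ell$, and always changes $u$ by
at least $2\gamma/n^2$ in absolute value. Then, with probability at least
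$1-4n^2(15/16)^m$,
$$\max_{j\in J_{ab}}\Big|u(S_j)-\sum_\ell\beta_\ell h_\ell(S_j)\Big|
\ge\frac\gamma\kappa\qquad\text{for all }\beta\in\R^r.$$
\end{lem}

\begin{proof}
Call $j$ {\em active} if $S_j$ contains $a$, $b$ and exactly one of $x,y$. The
number $M$ of active indices is binomial with parameters $m$ and $1/8$.
Condition on everything except which of $x,y$ belongs to each active $S_j$. This
leaves $M$ fair coins, and it fixes the matrix $H=(h_\ell(S_j))_{j\in J_{ab}}$.

Choose a basis $(H_i)_{i\in I}$ of rows that has maximum volume. Then
$|I|\le d$, and by Cramer's rule every row is
$H_j=\sum_{i\in I}\lambda_{ji}H_i$ with $|\lambda_{ji}|\le1$. If the conclusion
fails for some $\beta$, then
$$\Big|u(S_j)-\sum_{i\in I}\lambda_{ji}u(S_i)\Big|<(d+1)\frac\gamma\kappa
=\frac{\gamma}{n^2}\qquad(j\in J_{ab}).$$
Once the coins in $I$ are tossed, at most one outcome of each remaining coin
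satisfies this inequality. So the failure probability is at most
$\mathbb E\,2^{d-M}=2^d(15/16)^m$, and $2^d\le4n^2$.
\end{proof}

\subsection{The algorithm}

Write $\tilde\varphi$ for the given values. Let $\C$ be a collection of sets,
each containing exactly one of the leaves $a,b$. A {\em fit} for $(a,b,\C)$ is a
vector $\beta\in\R^{\C}$ with
$$\Big|\tilde\varphi_a(S_j)-\tilde\varphi_b(S_j)
-\sum_{C\in\C}\beta_C\,g(C,S_j)\Big|\le2\eta\qquad\text{for all }j\in J_{ab}.$$
Linear programming finds a fit if there is one. By (\ref{E:diff}), there is one
whenever $\C$ includes a side of every split of $\T$ that separates $a$ from
$b$.

\medskip\noindent{\bf Stage 1.} Maintain a partition of $N$ into {\em groups},
each with a {\em representative} leaf, starting from the singletons. Let $\LL$
consist of all groups formed so far, singletons included. For two current groups
with representatives $a,b$, let $\C$ consist of the members of $\LL$ that
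contain $a$ or $b$. The pair {\em passes} if $(a,b,\C)$ has a fit. While there
are more than three groups, merge the first pair that passes, in lexicographic
order of least elements. The union inherits the representative of the smaller
group, with ties decided by least elements. At the end, the members of $\LL$ are
the sides of the splits of a binary topology $\hat\T$, one side for each split.

\medskip\noindent{\bf Stage 2.} Let $e$ be an internal edge of $\hat\T$. From
each end of $e$, walk away from $e$, always entering a branch with the fewest
leaves (with a fixed rule for ties), until leaves $a$ and $b$ are reached. Let
$\C$ consist of the sides containing $a$ of the edges of the path from $a$ to
$b$, and let $A\in\C$ be the side of $e$. Find a fit $\beta$ for $(a,b,\C)$.
Give $e$ the weight $\beta_A$ if $\beta_A>4\kappa\eta$, and contract it
otherwise. After doing this for every $e$, compute the leaf weights from
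$\tilde\varphi(N)$ by (\ref{E:leaf}).

\medskip
If a required fit does not exist, the algorithm reports failure. In both stages
$|\C|\le d$. In Stage 1, the members of $\LL$ containing a current
representative form a chain in which the sizes at least double at each step. In
Stage 2, the number of leaves ahead at least halves at each step of the walk.

\subsection{Proof of Theorem \ref{Thm:each}}

Call a split of $\T$ {\em found} if one of its sides is in $\LL$. Call two
current groups {\em neighbors} if no unfound split of $\T$ separates them. As
long as only neighbors are merged, both sides of every unfound split are unions
of current groups. Each side then contains at least two groups, since otherwise
the split would be found. In particular, all splits are found when three groups
remain.

{\em Neighbors exist.} This is clear if all splits are found. Otherwise, let $X$
be minimal among the sides of unfound splits, and take two groups inside $X$. By
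compatibility, an unfound split separating them would have a side properly
contained in $X$, which is impossible.

{\em Neighbors pass.} Every split that separates their representatives is found,
so it has a side in $\C$.

{\em Other pairs are unlikely to pass.} Let $A,B$ be groups that are not
neighbors, with representatives $a,b$. The unfound splits separating $a$ from
$b$ have sides
$$A\subsetneq X_1\subset\dots\subset X_r\subsetneq N\setminus B,\qquad r\ge1.$$
Choose $x\in X_1\setminus A$ and $y\notin X_r\cup B$. Both lie outside
$A\cup B$, so replacing $y$ by $x$ changes no $g(C,\cdot)$ with $C\in\C$. By
Lemma~\ref{L:exchange}, it decreases each $g(X_\ell,\cdot)$ by at least $2/n^2$,
and hence decreases $\varphi_a-\varphi_b$ by at least $2\alpha_{\min}/n^2$.
Apply Lemma~\ref{L:avoid} with $u=\varphi_a-\varphi_b$ and
$\gamma=\alpha_{\min}$. A fit would approximate $u$ to within
$4\eta<\alpha_{\min}/\kappa$. So if the conclusion of the lemma holds, the pair
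does not pass, whatever the errors are.

Consider the {\em ideal run}, which always merges the first pair of neighbors.
It depends only on $\T$, and it involves at most $\binom{2n-3}2$ pairs of
groups. Suppose that the conclusion of Lemma~\ref{L:avoid} holds for all of its
non-neighboring pairs. Then, by induction, Stage 1 follows the ideal run. Thus
$\hat\T$ is a topology that depends only on $\T$ and has all the splits of $\T$.

Now consider an internal edge $e$ of this topology. Choose a leaf $x$ in the
branch that the walk towards $a$ declined at its first step, and choose $y$
likewise at the other end of $e$. Replacing $y$ by $x$ changes $g(A,\cdot)$ by
at least $2/n^2$ and changes no other $g(C,\cdot)$ with $C\in\C$. Suppose that
the conclusion of Lemma~\ref{L:avoid} holds for $u=g(A,\cdot)$ and $\gamma=1$.
Since the true weights form a fit, any fit $\beta$ satisfies
$$\frac{|\beta_A-\alpha_A|}\kappa\le\max_{j\in J_{ab}}
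\Big|\sum_{C\in\C}(\beta_C-\alpha_C)\,g(C,S_j)\Big|\le4\eta.$$
As $\alpha_{\min}>8\kappa\eta$, the edge is contracted exactly when
$\alpha_A=0$, and otherwise its weight is correct to within $4\kappa\eta$.
Nontrivial splits have coefficients at most $1/2$ in (\ref{E:sv}), so each
$\psi_i$ is correct to within $\eta+2(n-3)\kappa\eta$. Formula (\ref{E:leaf})
multiplies this error by at most $n/(n-2)\le2$, giving at most $4n\kappa\eta$.
This proves (a), using Lemma~\ref{L:avoid} at most
$\binom{2n-3}2+n-3\le2n^2$ times.

For (b), let $\T$ be binary and $\eta=0$. Any run that merges only neighbors
ends with the topology of $\T$. In such a run every group is a side of a split
of $\T$, and the members of $\LL$ inside a group are all the sides contained in
it. So the test applied to two groups depends only on those two sets. There are
fewer than $8n^2$ pairs of sides. With that many further uses of
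Lemma~\ref{L:avoid}, we may assume that only neighbors pass in every such run.

Let $\T'$ have the same profile as $\T$. Run Stage 1, always merging a pair that
are neighbors for $\T'$. This pair passes, so by induction its members are also
neighbors for $\T$. The run therefore ends with the topology of $\T$, and it
finds every split of $\T'$. The weights of $\T'$ then give fits in Stage 2, so
its internal weights equal those of $\T$. By (\ref{E:leaf}), $\T'=\T$.

Altogether we have used Lemma~\ref{L:avoid} at most $10n^2$ times, which gives
the stated probability.\qed

\section{A Logarithmic Lower Bound}

The order of $m$ in Theorem~\ref{Thm:each} cannot be improved, even with exact
values and unlimited computation.

\begin{thm}\label{Thm:lower}
Consider a possibly randomized procedure that chooses $m\le\frac13\log_2n$
coalitions, receives their Shapley values, and outputs a topology.
\begin{enumerate}
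\item[(a)] If the coalitions are chosen in advance, there is a binary tree with
unit weights on which it succeeds with probability at most $\frac12+o(1)$.
\item[(b)] If they are chosen adaptively, there is a tree with unit weights, not
necessarily binary, on which it succeeds with probability $o(1)$.
\end{enumerate}
\end{thm}

\begin{proof}
It suffices to prove these bounds for a deterministic procedure and a random
tree.

(a) Take a binary shape with $\lfloor n/8\rfloor$ disjoint pendant subtrees,
each consisting of two cherries (pairs of leaves with a common neighbor). Label
the leaves uniformly at random. Say that two leaves are {\em alike} if they
belong to the same chosen coalitions. Call a subtree with cherries $(a,b)$ and
$(a',b')$ {\em ambiguous} if $a,a'$ are alike and $b,b'$ are alike.

Label these subtrees one at a time. At least $n/2$ labels always remain, so two
distinct random remaining labels are alike with probability at least
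$2^{-m}-2/n\ge2^{-m-1}$, for large $n$. Each subtree is therefore ambiguous with
conditional probability at least $n^{-2/3}/4$, and with probability $1-o(1)$
some subtree is ambiguous. Exchanging $a$ and $a'$ in the first ambiguous
subtree is an involution on these labellings. It changes the topology and, by
Lemma~\ref{L:twins}, preserves the profile. The procedure succeeds on at most
half of them.

(b) Attach $\lfloor n/2\rfloor$ cherries, and one more leaf if $n$ is odd, to a
central vertex. Choose uniformly among these trees, of which there are at least
$\lfloor n/2\rfloor!$. By (\ref{E:sv}), $\varphi(S)$ is determined by $S$ and
the set of leaves of $S$ whose partner is in $S$. So each coalition has at most
$2^n$ possible answers, and the success probability is at most
$2^{nm}/\lfloor n/2\rfloor!=o(1)$.
\end{proof}

\section{Families That Distinguish All Trees}

Let $\mu(n)$ be the size of a smallest family of coalitions on which distinct
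trees always have distinct profiles.

\begin{thm}\label{Thm:all}
We have $\mu(n)=\Theta(n/\log n)$. More precisely:
\begin{enumerate}
\item[(a)] A family that distinguishes all binary trees with unit weights has at
least $(\frac12-o(1))\,n/\log_2n$ members.
\item[(b)] With probability $1-o(1)$, the random family of order
$m=\lceil11000\,n/\ln n\rceil$ distinguishes all trees.
\end{enumerate}
\end{thm}

We have not tried to optimize the constants. Part (a) uses the pigeonhole bound
for coin weighing \cite{ErRe63}.

\begin{proof}[Proof of (a)]
Add $N$ to the family, and let $m$ be the resulting size. Take two disjoint sets
of $k=\lfloor(n-1)/2\rfloor$ leaves, and suppose that $2^k>(k+1)^m$. Then the
first set has two distinct subsets that meet every coalition in equal numbers of
leaves. Removing their intersection gives disjoint sets $A,A'$ with this
property. Both are nonempty, because $|A|=|A'|$. Find $B,B'$ in the second set
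in the same way, and let $R\neq\emptyset$ consist of all other leaves.

Fix a rooted binary tree on each of the five sets. Join them as
$((A,B),(A',B'),R)$ and as $((A',B),(A,B'),R)$, with unit weights. By
Lemma~\ref{L:twins}, these two distinct trees have the same profile. So a
distinguishing family has $m\ge k/\log_2(k+1)$.
\end{proof}

Before proving (b), we explain the difficulty.

\begin{ex}
Write the leaves in a $\sqrt n\times\sqrt n$ array. Form one caterpillar by
reading the array by rows, and another by reading it by columns. Any two leaves
are $\Omega(\sqrt n)$ edges apart in one of these trees, so the short paths of
Theorem~\ref{Thm:each} cannot be used to compare them. Also, there are
$e^{\Theta(n\log n)}$ pairs of topologies, while our argument will gain only a
power of $n$ from each coalition. We must first reduce the number of cases to
$e^{O(n)}$.
\end{ex}

For the rest of this section, $n$ is large, $m$ is as in (b), and
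$t=\lceil n^{1/10}\rceil$.

\subsection{Patterns}

\begin{defn}
A {\em pattern} consists of leaves $a\ne b$ and two disjoint chains $\A^+,\A^-$
of sets containing $a$ but not $b$, such that $\A=\A^+\cup\A^-$ has a nontrivial
member. A vector $\delta\in\R^\A$ is {\em admissible} if it is positive on
$\A^+$ and negative on $\A^-$. For $S$ containing $a$ and $b$, put
$$F_\delta(S)=\sum_{A\in\A}\delta_A\,g(A,S).$$
The pattern {\em survives} if some admissible $\delta$ has $F_\delta(S_j)=0$ for
all $j\in J_{ab}$.
\end{defn}

The {\em blocks} of a chain $A_1\subset\dots\subset A_r$ are, in order,
$A_1,A_2\setminus A_1,\dots,N\setminus A_r$. The empty chain has the single
block $N$. Let $p^\pm(x)$ be the position of the block of $\A^\pm$ that contains
$x$. Let $k$ be the total number of blocks of the two chains. Let $z^\pm$ be the
number of leaves outside the two largest blocks of $\A^\pm$, and put
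$z=z^++z^-$. Then $|\A|<k\le z+4$.

A pair $(x,y)$ of leaves other than $a,b$ is {\em discordant} if
$p^+(x)\le p^+(y)$ and $p^-(x)\ge p^-(y)$, with at least one inequality strict.
By Lemma~\ref{L:exchange}, replacing $y$ by $x$ then strictly decreases
$F_\delta$, for every admissible $\delta$. We call a pattern {\em good} if
\begin{enumerate}
\item[(G1)] $k\le16n^{2/3}$ and $z\ln k\le18n$, and
\item[(G2)] there are $t$ disjoint discordant pairs, or $k\le9t$.
\end{enumerate}

There are at most $e^{21n}$ good patterns. Indeed, there are at most $n^8$
choices for $a$, $b$, the numbers of blocks, and the positions of the two
largest blocks of each chain. There are at most $9^n$ choices for the contents
of those blocks, and at most $k^z\le e^{18n}$ ways to place the other leaves.

\begin{lem}\label{L:good}
If two distinct trees have the same profile, then some good pattern survives.
\end{lem}

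\begin{proof}
Let the trees $\T^+,\T^-$ have weights $\alpha^+,\alpha^-$, and put
$\delta=\alpha^+-\alpha^-$. By (\ref{E:leaf}), $\delta$ is nonzero on some
nontrivial split. Call two leaves {\em equivalent} if no nontrivial split with
$\delta\ne0$ separates them, and let $K\ge2$ be the number of classes. For
inequivalent $a,b$, put
$$\A^\pm=\{A:\ a\in A,\ b\notin A,\ \pm\delta_A>0\}.$$
The members of $\A^\pm$ are sides of splits of $\T^\pm$, so this is a pattern.
It survives by (\ref{E:diff}). Choose the inequivalent pair $a,b$ for which $z$
is smallest. We show that its pattern is good.

{\em Proof of (G1).} We claim that $z\le2h$, where $h=6n/\sqrt K\geq1$. This is
trivial if $h>n$, so let $h\le n$. Refine $\T^+$ to a binary tree and root it at
an internal vertex. As long as possible, select a lowest vertex with more than
$h$ remaining leaves below it, and discard its subtree. Let $W$ consist of the
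selected vertices and their pairwise lowest common ancestors. Then
$|W|\le2n/h$, and $W$ contains no leaf. Deleting $W$ from the whole tree leaves
at most $2|W|+1\le5n/h$ components. Each contains at most $h$ leaves. Each is
also joined to the rest of the tree by at most two edges, one above it and one
below, since $W$ is closed under lowest common ancestors.

Do the same for $\T^-$. As $(5n/h)^2<K$, two inequivalent leaves lie in a common
component in both trees. In either tree, the path between them stays inside this
component. The leaves outside the component therefore lie in at most two blocks
of the corresponding chain. This pair has $z^\pm\le h$, and the claim follows by
minimality.

The nontrivial members of each chain are unions of equivalence classes, so
$k\le2K+4$. Together with $z\le12n/\sqrt K$, this gives $z\ln k\le18n$. It also
gives $k\le\min(2K+4,\,12n/\sqrt K+4)\le16n^{2/3}$.

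{\em Proof of (G2).} Suppose that there are no $t$ disjoint discordant pairs.
Let $X$ consist of $a$, $b$ and the leaves of a maximal family of disjoint
discordant pairs, so $|X|\le2t$. No pair outside $X$ is discordant. Hence the
two chains induce the same ordered partition $P_1,\dots,P_q$ of $N\setminus X$
into nonempty parts. If $q\le11$, then $k\le2(q+|X|)\le22+4t\le9t$.

Let $q\ge12$. At most four parts lie in one of the two largest blocks of either
chain. All other parts are counted in both $z^+$ and $z^-$, so their total size
is at most $z/2$. At least two of the six pairs
$(P_1,P_2),\dots,(P_{11},P_{12})$ consist of such parts. Thus
$|P_i|+|P_{i+1}|\le z/4$ for some $i$.

Pick $a'\in P_i$ and $b'\in P_{i+1}$. A member of $\A^+$ contains $a,a'$ and
omits $b,b'$, so $a'$ and $b'$ are inequivalent. Let $L$ be the union of the
blocks of $\A^+$ before that of $a'$, and $R$ the union of those after that of
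$b'$. Each of $L,R$ is empty or a side of a split of $\T^+$, and contains
neither $a'$ nor $b'$. By compatibility, no split of $\T^+$ that separates $a'$
from $b'$ divides $L$ or $R$. So each of $L,R$ lies in a single block of the
positive chain for $a',b'$. All other leaves belong to $P_i\cup P_{i+1}\cup X$.

The same reasoning applies to the negative chain. The value of $z$ for $a',b'$
is therefore at most $2(z/4+2t)$. Minimality gives $z\le8t$, and so
$k\le8t+4\le9t$.
\end{proof}

\subsection{No good pattern survives}

For $c\in\R^N$, write $c(S)=\sum_{x\in S}c_x$. Patterns that involve few leaves
need the following preliminary fact.

\begin{lem}\label{L:sparse}
The following event $E$ has probability $1-o(1)$. For all $a\ne b$, and every
$c\in\R^N$ with at most $n^{0.9}$ nonzero entries, at least one of them outside
$\{a,b\}$, there are at least $m/16$ indices $j\in J_{ab}$ with $c(S_j)\ne0$.
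\end{lem}

\begin{proof}
Fix $a,b$, a set $Z$ of $\lfloor n^{0.9}\rfloor$ leaves, and a set $I$ of at
most $|Z|$ indices. Reveal $S_j$ for $j\in I$. If possible, choose a vector $c$
that is supported in $Z$, is nonzero somewhere outside $\{a,b\}$, and satisfies
$c(S_j)=0$ for $j\in I$. Each other index independently satisfies $j\in J_{ab}$
and $c(S_j)\ne0$ with probability at least $1/8$. By Hoeffding's inequality, the
chosen $c$ violates $E$ with probability $e^{-\Omega(m)}$. There are only
$e^{o(m)}$ choices of $(a,b,Z,I)$.

Suppose now that some $c^*$ supported in $Z$ violates $E$. Consider the
equations $c(S_j)=0$ on $\R^Z$, with $j\in J_{ab}$, that $c^*$ satisfies, and
let $I$ index a basis of them. The vector chosen for this $I$ satisfies all of
these equations, so it violates $E$ as well.
\end{proof}

We assign a set $Z$ of leaves to each good pattern. If there are $t$ disjoint
discordant pairs, put $Z=\{a,b\}$. Otherwise $k\le9t$. In that case, divide
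$N\setminus\{a,b\}$ into at most $k^2$ {\em cells} according to the value of
$(p^+,p^-)$, and call a cell {\em large} if it has at least $\sqrt n$ leaves.
Let $Z$ consist of $a$, $b$ and all cells that are not large. Then
$|Z|\le2+k^2\sqrt n\le n^{0.9}$, so some cell is large.

\begin{lem}\label{L:row}
Fix a good pattern. Condition on values of $S_1\cap Z,\dots,S_m\cap Z$ that are
consistent with $E$. Then, for every admissible $\delta$, at least $m/16$
indices $j\in J_{ab}$ satisfy $\Pr(F_\delta(S_j)=0)\le n^{-1/25}$.
\end{lem}

\begin{proof}
The conditioning determines $J_{ab}$, and $E$ implies $|J_{ab}|\ge m/16$. We use
the fact that a sum of $M$ fair coins takes no value with probability above
$\binom M{\lfloor M/2\rfloor}2^{-M}\le(M+1)^{-1/2}$.

Suppose first that there are $t$ disjoint discordant pairs, and let
$j\in J_{ab}$. We use the antichain argument of Erd\H os \cite{Erdo45}. Let $M$
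be the number of these pairs with exactly one leaf in $S_j$. Condition on
everything except which leaf this is in each of the $M$ pairs. Then
$F_\delta(S_j)$ is strictly monotone in $M$ fair coins, so its zeros form an
antichain. By Sperner's theorem, it vanishes with probability at most
$(M+1)^{-1/2}$. Since $M$ is binomial with parameters $t$ and $1/2$, the mean of
this bound is at most $(2/(t+1))^{1/2}\le n^{-1/25}$.

In the other case, fix a large cell $P$. For $A\in\A$, let $A^\circ$ be
whichever of $A$ and $N\setminus A$ is disjoint from $P$. Put
$\epsilon_A=\delta_A$ if $P\subseteq A$, and $\epsilon_A=-\delta_A$ otherwise.
Then
\begin{equation}\label{E:rational}
F_\delta(S)=\sum_{A\in\A}\epsilon_A
\Big(\frac1{|S|-|A^\circ\cap S|}-\frac1{|A^\circ\cap S|}\Big).
\end{equation}
Define $c_x=\sum_{A:\,x\in A^\circ}\epsilon_A$. This vector is zero on $P$ and
constant on each cell, and $c(S)=\sum_A\epsilon_A|A^\circ\cap S|$.

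If $S\setminus P$ is fixed, then (\ref{E:rational}) is a rational function of
$|S|$ with at most $k$ simple poles. If $c(S)\ne0$, then for some $\ell$ the sum
of the $\epsilon_A$ with $|A^\circ\cap S|=\ell$ is nonzero. So the function is
not constant, and it has at most $k$ zeros. Since $|P|\ge\sqrt n$, it follows
that
\begin{equation}\label{E:roots}
\Pr\big(F_\delta(S_j)=0\text{ and }c(S_j)\ne0\big)\le kn^{-1/4}
\qquad(j\in J_{ab}).
\end{equation}

We claim that $c$ is nonzero somewhere outside $\{a,b\}$. Put
$\lambda^\pm_x=\sum_{A\in\A^\pm,\,x\in A}|\delta_A|$. Then $c$ differs from
$\lambda^--\lambda^+$ by a constant. On $N\setminus\{a,b\}$, the nonempty proper
upper level sets of $\lambda^\pm$ are exactly the sets $A\setminus\{a\}$, for
nontrivial $A\in\A^\pm$. If $c$ vanished there, the two chains would have the
same nontrivial members. This is impossible, since they are disjoint and one of
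them has such a member.

If $c$ is nonzero on a large cell $Q$, then, given $S_j\setminus Q$, at most one
value of $|S_j\cap Q|$ makes $c(S_j)$ zero. So $\Pr(c(S_j)=0)\le n^{-1/4}$ for
every $j\in J_{ab}$. Otherwise $c$ is supported in $Z$, so the conditioning
determines every $c(S_j)$. By $E$, it is nonzero for at least $m/16$ indices
$j\in J_{ab}$. In both cases, (\ref{E:roots}) gives $m/16$ indices with
$\Pr(F_\delta(S_j)=0)\le(k+1)n^{-1/4}\le n^{-1/25}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{Thm:all}(b)]
Fix a good pattern, and condition as in Lemma~\ref{L:row}. The equations
$F_\delta(S_j)=0$, for $j\in J_{ab}$, are linear in fewer than $k$ unknowns. So
they all follow from those indexed by some set $I$ with $|I|\le k$.

For each $I\subseteq J_{ab}$ with $|I|\le k$, reveal $S_j$ for $j\in I$, and
choose an admissible solution $\delta_I$ of these equations if there is one. If
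the pattern survives, then some $\delta_I$ solves all of the equations. The
unrevealed coalitions are conditionally independent of $\delta_I$ and of each
other. By Lemma~\ref{L:row}, at least $m/16-k\ge m/20$ of them each satisfy the
equation with probability at most $n^{-1/25}$. Therefore
$$\Pr(E\text{ holds and the pattern survives})\le(m+1)^k\,n^{-m/500}
\le e^{o(n)-22n},$$
where we used (G1). Summing over at most $e^{21n}$ good patterns, and applying
Lemmas~\ref{L:good} and~\ref{L:sparse}, completes the proof.
\end{proof}

\section{The Shapley Map on Data}

A profile can be computed without knowing the tree. Suppose that we observe
two-state characters, each of which changes on exactly one edge, and that the
weight of an edge is its number of changes. By (\ref{E:sv}), each character adds
$1/c-1/|S|$ to $\varphi_i(S)$, where $c$ is the number of members of $S$ in the
same state as $i$. (Compare the feature index of \cite{WMS21}.) The profile of
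Theorem~\ref{Thm:each} can thus be accumulated in one pass over the characters,
with $O(n\log n)$ counters.

For distance data, Shapley values have been obtained by first fitting a split
network \cite{VMMSM14}. There is also a direct formula. Let $D$ be any real
symmetric matrix with zero diagonal, and let $s=|S|$. For distinct $i,r\in S$,
let $p^{ir}_1\le\dots\le p^{ir}_{s-1}$ be the numbers
$\frac12(D_{ir}+D_{ik}-D_{rk})$, for $k\in S\setminus\{i\}$. Define
$$\Phi_i(D,S)=\frac1s\sum_{r\in S\setminus\{i\}}
\Big(\frac{p^{ir}_{s-1}}{s-1}
+\sum_{\ell=1}^{s-2}\frac{p^{ir}_\ell}{\ell(\ell+1)}\Big).$$

\begin{prop}
The map $D\mapsto\Phi(D,S)$ is piecewise linear, commutes with relabelling, and
is $\frac32$-Lipschitz in the maximum norm. If $D$ is the distance matrix of a
tree, then $\Phi(D,S)=\varphi(S)$.
\end{prop}

\begin{proof}
The order statistics $p^{ir}_\ell$ are piecewise linear and
$\frac32$-Lipschitz. Their coefficients are nonnegative and sum to at most one,
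and the formula does not depend on the labels.

In a tree, $\frac12(D_{ir}+D_{ik}-D_{rk})$ is the distance from $i$ to the path
between $r$ and $k$, and it is largest for $k=r$. If $r$ arrives first, then the
marginal contribution of $i$ is the least of these numbers over the predecessors
$k$ of $i$. Rank the leaves $k\ne i$ by these numbers, with $r$ last. For
$\ell\le s-2$, the lowest rank among the predecessors is $\ell$ exactly when,
among $i$ and the leaves of ranks $1,\dots,\ell$, the leaf of rank $\ell$
arrives first and $i$ arrives second. This has probability $1/(\ell(\ell+1))$.
The remaining probability is $1/(s-1)$. Averaging over the first arrival gives
the formula.
\end{proof}

So estimated distances with error at most $2\eta/3$ give a profile with error at
most $\eta$, to which Theorem~\ref{Thm:each} applies. This answers both parts of
the question from \cite{HKS08} recalled in the introduction. When the whole
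distance matrix is at hand, however, neighbor joining tolerates much larger
errors \cite{Atte99}.

\section{Conclusion}

One Shapley vector says nothing about the topology of a tree. Logarithmically
many random ones recover any given weighted tree with high probability, and
$\Theta(n/\log n)$ fixed ones are necessary and sufficient to distinguish all
trees. Both upper bounds rest on the way an edge's contribution responds when
one leaf crosses it. Several questions remain.

\begin{itemize}
\item Is there an explicit distinguishing family of size $O(n/\log n)$ from
which every tree can be recovered in polynomial time? Does
$\mu(n)\log n/n$ converge?
\item The adaptive lower bound uses a vertex of large degree. Can a binary tree
be recovered from $o(\log n)$ adaptively chosen coalitions?
\item How much error can be tolerated with $O(\log n)$ coalitions?
\item On rooted trees, the Shapley value is the Fair Proportion index
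\cite{FuJi15}. Do the same two orders of growth hold for that index?
\end{itemize}

\begin{thebibliography}{99}

\bibitem{Atte99}
K.~Atteson. The performance of neighbor-joining methods of phylogenetic
reconstruction. {\em Algorithmica}, 25:251--278, 1999.

\bibitem{Erdo45}
P.~Erd\H os. On a lemma of Littlewood and Offord. {\em Bull. Amer. Math. Soc.},
51:898--902, 1945.

\bibitem{ErRe63}
P.~Erd\H os and A.~R\'enyi. On two problems of information theory.
{\em Magyar Tud. Akad. Mat. Kutat\'o Int. K\"ozl.}, 8:229--243, 1963.

\bibitem{ESSW99}
P.~L. Erd\H os, M.~A. Steel, L.~A. Sz\'ekely, and T.~J. Warnow. A few logs
suffice to build (almost) all trees (I). {\em Random Structures Algorithms},
14:153--184, 1999.

\bibitem{EvLa15}
S.~N. Evans and D.~Lanoue. Recovering a tree from the lengths of subtrees
spanned by a randomly chosen sequence of leaves. arXiv:1506.01091, 2015.

\bibitem{Fait92}
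D.~P. Faith. Conservation evaluation and phylogenetic diversity.
{\em Biological Conservation}, 61:1--10, 1992.

\bibitem{FFW21}
M.~Fischer, A.~Francis, and K.~Wicke. Phylogenetic diversity rankings in the
face of extinctions: the robustness of the Fair Proportion index.
arXiv:2107.00748, 2021.

\bibitem{FuJi15}
M.~Fuchs and E.~Y. Jin. Equality of Shapley value and fair proportion index in
phylogenetic trees. {\em J. Math. Biol.}, 71:1133--1147, 2015.

\bibitem{HKS08}
C.-J. Haake, A.~Kashiwada, and F.~E. Su. The Shapley value of phylogenetic
trees. {\em J. Math. Biol.}, 56:479--497, 2008.

\bibitem{KZZ03}
V.~King, L.~Zhang, and Y.~Zhou. On the complexity of distance-based evolutionary
tree reconstruction. In {\em Proc. 14th ACM--SIAM Symposium on Discrete
Algorithms}, 444--453, 2003.

\bibitem{Lin26}
F.~Lin. Reconstructing trees from three-dimensional marginals of random subtree
lengths. arXiv:2612.02091, 2026.

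\bibitem{Odly88}
A.~M. Odlyzko. On subspaces spanned by random selections of $\pm1$ vectors.
{\em J. Combin. Theory Ser. A}, 47:124--133, 1988.

\bibitem{PaSp04}
L.~Pachter and D.~Speyer. Reconstructing trees from subtree weights.
{\em Appl. Math. Lett.}, 17:615--621, 2004.

\bibitem{SaNe87}
N.~Saitou and M.~Nei. The neighbor-joining method: a new method for
reconstructing phylogenetic trees. {\em Mol. Biol. Evol.}, 4:406--425, 1987.

\bibitem{SeSt03}
C.~Semple and M.~Steel. {\em Phylogenetics}. Oxford University Press, 2003.

\bibitem{Shap53}
L.~S. Shapley. A value for $n$-person games. In {\em Ann. Math. Studies},
volume~28, 307--317. Princeton University Press, 1953.

\bibitem{VMMSM14}
L.~Volkmann, I.~Martyn, V.~Moulton, A.~Spillner, and A.~O. Mooers. Prioritizing
populations for conservation using phylogenetic networks. {\em PLoS ONE},
9:e88945, 2014.

\bibitem{WiFi19}
K.~Wicke and M.~Fischer. On the Shapley value of unrooted phylogenetic trees.
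{\em Bull. Math. Biol.}, 81:618--638, 2019. arXiv:1707.09908.

\bibitem{WMS21}
K.~Wicke, A.~Mooers, and M.~Steel. Formal links between feature diversity and
phylogenetic diversity. {\em Systematic Biology}, 70:480--490, 2021.

\end{thebibliography}

\end{document}
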